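\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\def\RR{{\mathbb{R}}}
\def\EE{{\mathbb{E}}}
\def\cB{{\mathcal{B}}}
\def\cD{{\mathcal{D}}}

\title{How much cake does a Gram matrix guarantee?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ch\`eze and Amodei used the Gram matrix of the players' measures to bound from below the margin of a hyper envy-free division. For linearly independent measures, we determine how far a bound depending only on this matrix can improve on their construction.

With at most four players, no improvement is possible. With five or more players, the super envy-free margin $\tau$ of their construction can, for some Gram matrices, be improved to the order of $\sqrt{\tau}$. It can never be improved beyond $\sqrt{n\tau/2}$ for $n$ players, and the constant $n/2$ is asymptotically sharp. Finally, when $n$ is part of the input, it is NP-hard to distinguish Gram matrices which guarantee exactly $\tau$ from those which guarantee at least $n^{-6}\sqrt{\tau}$, even when $\tau\leq 4^{-n}$.
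\end{abstract}

\maketitle

\section*{Introduction}

A cake is a measurable space $X$, to be shared among $n\geq 2$ players. The preferences of the players form a \emph{profile}, that is, a list $\mu_1,\ldots,\mu_n$ of non-atomic probability measures on $X$. A measurable partition $X=\sqcup_{j=1}^n X_j$ is summarized by its \emph{sharing matrix} $\big(\mu_i(X_j)\big)$. We write $e=(1,\ldots,1)^T$ and $J=ee^T$. Two notions of fairness, both studied by Barbanel \cite{Bar1,Bar2}, concern us.
\begin{itemize}
\item Let $p$ be a positive probability vector, let $P=ep^T$, and let $K\neq0$ be an $n\times n$ matrix with $Ke=0$. A division is \emph{hyper envy-free} with margin $\delta>0$ if its sharing matrix is $P+\delta K$.
\item A division is \emph{super envy-free} if $\mu_i(X_i)>1/n>\mu_i(X_j)$ for all $i\neq j$. We say that it has margin $t>0$ if its sharing matrix is
$$M_t=(1-t)J/n+tI.$$
This is the case $p=e/n$, $K=I-J/n$ of the first notion.
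\end{itemize}

Barbanel proved that such divisions exist when the measures are linearly independent. Ch\`eze and Amodei \cite{CA}, extending an idea of Webb \cite{Webb}, made the margin explicit. Put $\mu=\sum_i\mu_i$, $f_i=d\mu_i/d\mu$ and $f=(f_1,\ldots,f_n)^T$. The \emph{Gram matrix} of the profile is
$$G=\int_X ff^T\,d\mu .$$
It is nonsingular exactly when the measures are linearly independent. They showed that $GS$ is a sharing matrix for every row stochastic $S$. For nonsingular $G$, their construction therefore reaches every margin up to
$$\cB^+(G;p,K)=\max\{\delta:\ P+\delta G^{-1}K\geq 0\text{ entrywise}\}.$$
The bound stated in \cite{CA} is $\cB=\min_j p_j/\max_{ij}|(G^{-1}K)_{ij}|\leq\cB^+$. An example there, with dependent measures, shows that a particular profile can have a margin larger than the stated bound. But a bound computed from $G$ must hold for all the profiles with this Gram matrix. The best such bound is the following one.

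\begin{Def}
A matrix is \emph{guaranteed by $G$} if it is a sharing matrix for every profile with Gram matrix $G$. We set
$$\cD(G;p,K)=\sup\{\delta\geq0:\ P+\delta K\text{ is guaranteed by }G\}.$$
In the super envy-free case we write $t(G)$ for $\cD$ and $\tau(G)$ for $\cB^+$.
\end{Def}

The number $\tau(G)$ is given by Webb's formula, applied to $G$:
$$\tau(G)=\frac{1}{1-n\min_{ij}(G^{-1})_{ij}}.$$
We always have $\cD\geq\cB^+$, and our question is: \emph{Does a Gram matrix guarantee more than the construction of Ch\`eze and Amodei extracts from it?} For nonsingular $G$ the answer has three parts.
\begin{itemize}
\item If $n\leq4$, then $\cD=\cB^+$ for all $G$, $p$ and $K$. For general $n$, we characterize the matrices $G$ for which this equality always holds (Theorem~\ref{thm:crit}).
\item For every $n\geq5$, the ratio $t(G)/\tau(G)$ is unbounded. As $\tau(G)\to0$, the upper limit of $t(G)^2/\tau(G)$ is positive and lies between $(n-9)/2$ and $n/2$ (Theorem~\ref{thm:sqrt}).
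\item When $n$ is part of the input, it is NP-hard to distinguish $t(G)=\tau(G)$ from $t(G)\geq n^{-6}\sqrt{\tau(G)}$, even if $\tau(G)\leq4^{-n}$ (Theorem~\ref{thm:hard}). So, unless $\mathrm{P}=\mathrm{NP}$, every bound computable from $G$ in polynomial time misses the whole improvement on some matrices where this improvement is almost as large as possible.
\end{itemize}

The article \cite{CA} ends by asking whether the division with sharing matrix $G$ is optimal for some criterion. The first part gives an answer for at most four independent measures: every guaranteed matrix is obtained from this division by redistributing its shares. In other words, $G$ is a greatest guaranteed matrix for Blackwell's order \cite{Bla}. The second part shows that this can fail for every $n\geq5$.

Later work on Webb's construction bounds its number of queries in terms of a smallest singular value \cite{Che}. We know of no earlier study of $\cD$. Our methods come from the theory of completely positive matrices. The number four comes from a theorem of Maxfield and Minc \cite{MM}. Our examples use the uniqueness of certain factorizations on triangle-free graphs, proved by Shaked-Monderer \cite{SM} on the basis of \cite{DJL}. Testing complete positivity is NP-hard \cite{DG}, but Theorem~\ref{thm:hard} needs its own reduction, since its matrices come with a factorization and the gap between its two cases is exponential. The encoding of Boolean variables by second moments is in the spirit of Burer \cite{Bur}.

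Section~\ref{sec:tools} collects our tools. Sections~\ref{sec:opt}, \ref{sec:five} and~\ref{sec:hard} prove the three parts in turn.

\section{The toolbox}\label{sec:tools}

We denote by $e_i$ the standard basis vectors, and we put $E_{ii}=e_ie_i^T$ and $|b|=e^Tb$ for $b\geq0$. For every profile, $f$ lies almost everywhere in the simplex $\Delta=\{x\geq0:|x|=1\}$, and $\int f\,d\mu=e$. Hence $Ge=e$.

\begin{Thm}[Dvoretzky, Wald, Wolfowitz \cite{DWW}]\label{thm:DWW}
The sharing matrices of a profile are exactly the matrices $\big(\int f_i\eta_j\,d\mu\big)$, where $\eta_1,\ldots,\eta_n$ are nonnegative measurable functions with sum $1$.
\end{Thm}

In particular, the sharing matrices form a convex set containing $P$. If $S$ is row stochastic with columns $s_j$, the choice $\eta_j=s_j^Tf$ shows that $GS$ is guaranteed by $G$.

A matrix is \emph{completely positive} if it is a finite sum of matrices $bb^T$ with $b\geq0$.

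\begin{Thm}[Maxfield, Minc \cite{MM}]\label{thm:MM}
A symmetric positive semidefinite matrix of order at most $4$ with nonnegative entries is completely positive.
\end{Thm}

The next lemma turns a factorization into a cake.

\begin{Lem}\label{lem:real}
Let $G=\sum_k w_kb_kb_k^T$ be a finite sum with $w_k>0$ and $0\neq b_k\geq0$, and suppose that $Ge=e$. Then $G$ is the Gram matrix of a profile on $[0,1]$ with piecewise constant densities, in which $f$ takes only the values $b_k/|b_k|$.
\end{Lem}

\begin{proof}
Cut $[0,1]$ into equal intervals $I_k$, and let $\mu_i$ be uniform on $I_k$ with mass $w_k|b_k|(b_k)_i$. The total mass of $\mu_i$ is $(Ge)_i=1$. We have $\mu(I_k)=w_k|b_k|^2$ and $f=b_k/|b_k|$ on $I_k$, so the Gram matrix is $G$.
\end{proof}

In the other direction, we will use two facts about an arbitrary profile with Gram matrix $G$. If $G_{ij}=0$, then $f_if_j=0$ almost everywhere. If $R$ is a quadratic form and $G=\sum_kw_kb_kb_k^T$, then $\int R(f)\,d\mu=\sum_kw_kR(b_k)$.

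Our last tool is a standard duality argument.

\begin{Lem}\label{lem:L1}
Let $\gamma>0$. If a profile satisfies $\int|\xi^Tf|\,d\mu\geq\gamma\|\xi\|_\infty$ for all $\xi\in\RR^n$, then $M_t$ is a sharing matrix for $t=\gamma/(2n)$.
\end{Lem}

\begin{proof}
The linear form $\xi^Tf\mapsto\xi_j$ is well defined on a subspace of $L^1(\mu)$, and has norm at most $1/\gamma$. By the Hahn--Banach theorem there are functions $g_j$ with $|g_j|\leq1/\gamma$ and $\big(\int f_ig_j\,d\mu\big)=I$. The functions
$$\eta_j=\frac1n+t\Big(g_j-\frac1n\sum_kg_k\Big)$$
are nonnegative with sum $1$, and $\big(\int f_i\eta_j\,d\mu\big)=M_t$. We conclude with Theorem~\ref{thm:DWW}.
\end{proof}

\section{Optimality of the explicit bound}\label{sec:opt}

For a nonsingular Gram matrix $G$ we put
$$G^{(i)}=G-\frac{E_{ii}}{(G^{-1})_{ii}}.$$
Since $\det(G-cE_{ii})=\big(1-c\,(G^{-1})_{ii}\big)\det G$, this is the only singular matrix of the form $G-cE_{ii}$. It is positive semidefinite, because the Cauchy--Schwarz inequality gives $x_i^2\leq(G^{-1})_{ii}\,x^TGx$. The same matrices are used in \cite[Remark 4.2]{SM} in order to count factorizations.

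\begin{Thm}\label{thm:crit}
Let $G$ be a nonsingular Gram matrix and let $p$ be a positive probability vector. The following are equivalent:
\begin{enumerate}
\item The matrices $G^{(1)},\ldots,G^{(n)}$ are completely positive.
\item The matrices guaranteed by $G$ are exactly the $GS$ with $S$ row stochastic.
\item $\cD(G;p,K)=\cB^+(G;p,K)$ for all $K\neq0$ with $Ke=0$.
\end{enumerate}
These conditions always hold when $n\leq4$.
\end{Thm}

\subsection{Sufficient conditions}

We use a different profile for each row of $G^{-1}$.

\begin{Lem}\label{lem:row}
If $G^{(i)}$ is completely positive and $M$ is guaranteed by $G$, then the $i$-th row of $G^{-1}M$ is nonnegative.
\end{Lem}

\begin{proof}
Write $G^{(i)}=\sum_kb_kb_k^T$ with $0\neq b_k\geq0$, and put $y=G^{-1}e_i$. Then $y_i>0$ and $G^{(i)}y=0$, so $y^Tb_k=0$ for all $k$. Apply Lemma~\ref{lem:real} to
$$G=\sum_kb_kb_k^T+\frac1{y_i}e_ie_i^T.$$
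In the resulting profile, $y^Tf\geq0$ everywhere. Some partition of this cake has sharing matrix $M$, and then $(G^{-1}M)_{ij}=\int_{X_j}y^Tf\,d\mu\geq0$.
\end{proof}

If (1) holds and $M$ is guaranteed, then $S=G^{-1}M$ is nonnegative and $Se=e$. This proves (1)$\Rightarrow$(2). The implication (2)$\Rightarrow$(3) follows from $G^{-1}(P+\delta K)=P+\delta G^{-1}K$.

The matrix $G^{(i)}$ is positive semidefinite and has the same off-diagonal entries as $G$, so all its entries are nonnegative. For $n\leq4$, Theorem~\ref{thm:MM} thus gives (1).

\subsection{Necessary conditions}

\begin{proof}[Proof of \textup{(3)$\Rightarrow$(1)}]
Fix $i$, and choose a row stochastic matrix $S$, with columns $s_j$, whose only zero entry is in position $(i,1)$. Put $K=GS-P$. Then $Ke=0$ and $G^{-1}K=S-P\neq0$. The $(i,1)$ entry of $P+\delta(S-P)$ is $(1-\delta)p_1$, so $\cB^+(G;p,K)=1$.

By (3), for each integer $r\geq1$ there is a profile with Gram matrix $G$ for which $GS+K/r$ is not a sharing matrix. We separate this matrix from the convex set of sharing matrices, inside the affine space $\{M:Me=e\}$. This gives a matrix $\Xi_r$ of Frobenius norm $1$, with $\Xi_re=0$, such that
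$$\langle\Xi_r,M\rangle\leq\langle\Xi_r,GS+K/r\rangle$$
for all the sharing matrices $M$ of this profile. Let $\xi_{r,j}$ be the columns of $\Xi_r$, and let $\nu_r$ be the image of $\mu$ under $f$. Giving each point of the cake to the first player $j$ who maximizes $\xi_{r,j}^Tf$, we get
$$\int_\Delta\max_j\xi_{r,j}^Tx\,d\nu_r(x)\leq\langle\Xi_r,GS+K/r\rangle.$$

The measures $\nu_r$ have mass $n$ and $\Delta$ is compact. Along a subsequence, $\nu_r$ converges weakly to a measure $\nu$, and $\Xi_r$ converges to a matrix $\Xi\neq0$ with columns $\xi_j$. We have $\int xx^Td\nu=G$ and $\sum_j\xi_j=0$, and
$$\int_\Delta\max_j\xi_j^Tx\,d\nu\leq\langle\Xi,GS\rangle=\int_\Delta\sum_j(s_j^Tx)(\xi_j^Tx)\,d\nu.$$
The weights $s_j^Tx$ are nonnegative with sum $1$, and they are all positive when $x\neq e_i$. So, for $\nu$-almost all $x\neq e_i$, the numbers $\xi_j^Tx$ are equal. As their sum is zero, they vanish. Since some $\xi_j$ is nonzero, the matrix
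$$G-\nu(\{e_i\})E_{ii}=\int_{\Delta\setminus\{e_i\}}xx^T\,d\nu$$
is singular, and hence equal to $G^{(i)}$. It is a nonnegative multiple of a point of the compact set $\operatorname{conv}\{xx^T:x\in\Delta\}$, so it is completely positive.
\end{proof}

\begin{Rem}
For $p=e/n$, the bound $\cB$ stated in \cite{CA} is the minimum of $\cB^+(G;p,K)$ and $\cB^+(G;p,-K)$. For at most four independent measures, it is thus exactly the largest $\delta$ such that $G$ guarantees both $P+\delta K$ and $P-\delta K$.
\end{Rem}

\section{The case of five or more players}\label{sec:five}

\begin{Thm}\label{thm:sqrt}
\begin{enumerate}
\item Every nonsingular Gram matrix of order $n$ satisfies $t(G)^2\leq\frac n2\,\tau(G)$.
\item Let $n\geq5$ and $0<c<\max\big(\frac{n-4}n,\frac{n-9}2\big)$. There are nonsingular Gram matrices of order $n$ with $\tau(G)$ arbitrarily small and $t(G)^2\geq c\,\tau(G)$.
\end{enumerate}
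\end{Thm}

\subsection{An upper bound}

\begin{proof}[Proof of \textup{(1)}]
Let $\lambda$ be the smallest eigenvalue of $G$. As $G$ is symmetric and stochastic, its eigenvalues lie in $[\lambda,1]$, and $\lambda$ has a unit eigenvector $\xi$ orthogonal to $e$. Take a profile with Gram matrix $G$ and a partition with sharing matrix $M_t$. The columns of $M_t$ have sum $1$, so $\mu(X_j)=1$. The function $g$ equal to $\xi_j$ on $X_j$ thus has norm $1$ in $L^2(\mu)$, and
$$t=\xi^TM_t\xi=\int_X(\xi^Tf)\,g\,d\mu\leq\sqrt{\xi^TG\xi}=\sqrt\lambda.$$
On the other hand, $G^{-1}-\frac12(\lambda^{-1}+1)I$ has operator norm at most $\frac12(\lambda^{-1}-1)$. This bounds the off-diagonal entries of $G^{-1}$, and the diagonal ones are positive. Hence $1/\tau(G)\leq1+\frac n2(\lambda^{-1}-1)\leq n/(2\lambda)$, and $t^2\leq\lambda\leq n\tau(G)/2$.
\end{proof}

\subsection{Cakes determined by their Gram matrix}

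Consider a graph on $\{1,\ldots,n\}$ without isolated vertices, with edge lengths $w_{ij}>0$. Let $d_i$ be the total length of the edges at $i$, and $D=\operatorname{diag}(d_i)$. In the associated \emph{graph profile}, the cake is the disjoint union of the edges, and $\mu_i$ has density $1/d_i$ on the edges at $i$ and $0$ elsewhere. On the edge $ij$, the vector $f$ is the point $v_{ij}\in\Delta$ proportional to $e_i/d_i+e_j/d_j$. The Gram matrix is $G=D^{-1}QD^{-1}$, where
\begin{equation}\label{eq:Q}
Q=\sum_{\text{edges }ij}c_{ij}(e_i+e_j)(e_i+e_j)^T,\qquad c_{ij}=\frac{w_{ij}d_id_j}{d_i+d_j}.
\end{equation}
The following lemma and its proof adapt \cite[Theorem 4.1]{SM} to measures.

\begin{Lem}\label{lem:rigid}
If the graph has no triangle, then every sharing matrix of the graph profile is guaranteed by its Gram matrix.
\end{Lem}

\begin{proof}
Take any profile with the same Gram matrix. Almost everywhere, the support of $f$ is a clique, so it is contained in an edge. On vectors supported in the edge $ij$, the form
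$$R(x)=\sum_kd_k^2x_k^2-2\sum_{\text{edges }kl}d_kd_lx_kx_l$$
equals $(d_ix_i-d_jx_j)^2$. Moreover $\int R(f)\,d\mu=0$, because this holds for the graph profile. So $f$ is almost everywhere one of the $v_{ij}$. The entry $G_{ij}$ then determines the $\mu$-measure of $\{f=v_{ij}\}$. It remains to share this set in the same proportions as the edge $ij$.
\end{proof}

\begin{Rem}
Independence cannot be dropped from the case $n=4$ of Theorem~\ref{thm:crit}(2). Take a $4$-cycle with unit lengths and give one edge to each player. The resulting matrix is guaranteed, and each of its columns has exactly two positive entries. Each column of $G$ has three, so this matrix is not of the form $GS$ with $S\geq0$.
\end{Rem}

\subsection{How to gain a square root}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}\textup{(2)}]
Fix $s>0$. The parameter $\varepsilon>0$ will tend to $0$, with $n$ and $s$ fixed. Start with a path on the vertices $1,2,3,4$, with $w_{12}=1$ and $w_{23}=w_{34}=s$. Add $m$ vertices, called \emph{hubs}, and join each of them to $1$ and to $4$ by edges of length $\varepsilon$. We use two versions of this graph.
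\begin{itemize}
\item For $n\geq5$, take $m=n-4$ and put $L=2$. For $n=5$ this is a pentagon.
\item For $n\geq10$, take $m=n-9$ and put $L=n$. Add a disjoint pentagon with unit lengths, and join one of its vertices to every hub by an edge of length $(n-2)\varepsilon$.
\end{itemize}
Neither graph has a triangle. Each hub $k$ has $d_k=L\varepsilon$, and
$$d_1+d_3=d_2+d_4=1+2s+m\varepsilon.$$
We put $y=e_1-e_2+e_3-e_4$, so that $\sum_iy_id_i=0$.

\medskip
\emph{A lower bound on $t(G)$.} Let
$$t=\frac{Lm\varepsilon}{n(1+3s)}.$$
By Lemma~\ref{lem:rigid}, to prove $t(G)\geq t$ it is enough to cut every edge $g$ into nonnegative lengths $x_{g,1},\ldots,x_{g,n}$ such that
\begin{equation}\label{eq:quota}
\sum_{g\ni i}x_{g,j}=d_i(M_t)_{ij}\qquad\text{for all }i,j.
\end{equation}

Consider first the edges at a hub $k$. Give the length $td_j/m$ of the edge $k1$ to each player $j\in\{1,3\}$, and the length $td_j/m$ of the edge $k4$ to each player $j\in\{2,4\}$. For small $\varepsilon$, the length used on each of these two edges is
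$$\frac{L\varepsilon}n\cdot\frac{1+2s+m\varepsilon}{1+3s}<\frac{(1-t)L\varepsilon}n\leq\varepsilon.$$
So these pieces fit, and no player $j$ exceeds the quota $d_k(M_t)_{kj}$. Cut what remains of each edge at $k$ in proportion to the unfilled quotas. Then \eqref{eq:quota} holds at $k$. The remainders of $k1$ and $k4$ have the same length, and therefore
\begin{equation}\label{eq:alt}
\sum_{\text{hubs }k}(x_{k1,j}-x_{k4,j})=ty_jd_j=\sum_iy_id_i(M_t)_{ij}\qquad\text{for all }j.
\end{equation}

Now fix $j$. At the vertices $1,2,3,4$, the system \eqref{eq:quota} has four equations in the three unknowns of the path. It has rank three, and its compatibility condition is \eqref{eq:alt}. So it has a unique solution. The equations on the additional pentagon, if present, also have a unique solution, because the incidence matrix of an odd cycle is invertible. Summing over $j$ and using uniqueness gives $\sum_jx_{g,j}=w_g$ on all these edges. As $\varepsilon\to0$, these solutions tend to $w_g/n>0$. Hence $t(G)\geq t$ for small $\varepsilon$.

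\medskip
\emph{An upper bound on $\tau(G)$.} Let $T$ be the invertible matrix whose first column is $y/\varepsilon$, whose $k$-th column is $e_k/\varepsilon$ for each hub $k$, and whose other columns are those of $I$. In \eqref{eq:Q}, every edge $ki$ at a hub $k$ satisfies $c_{ki}\sim L\varepsilon w_{ki}$, which is of order $\varepsilon^2$. Every other edge $ij$ has $y_i+y_j=0$, and its coefficient has a positive limit. Thus
$$\frac{y^TQy}{\varepsilon^2}\to2mL,\qquad \frac{Q_{kk}}{\varepsilon^2}\to L^2,\qquad\frac{y^TQe_k}{\varepsilon^2}=\frac{c_{k1}-c_{k4}}{\varepsilon^2}\to0.$$
Distinct hubs are not adjacent, and the entries of $T^TQT$ pairing a rescaled column with another kind of column are $O(\varepsilon)$. So $T^TQT$ converges to a block diagonal matrix with blocks $2mL$, $L^2I_m$ and $Q_0$. Here $Q_0$ is a positive combination of the forms $(x_i+x_j)^2$ over the edges without a hub, restricted to $x_1=0$. It is positive definite, since a vector annihilating these forms vanishes along the path and on the odd cycle.

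For small $\varepsilon$, the matrix $G$ is therefore nonsingular. From $Q^{-1}=T(T^TQT)^{-1}T^T$ we get $\varepsilon^2(Q^{-1})_{12}\to-1/(2mL)$. Since $d_1d_2\to1+s$, this gives
$$\varepsilon^2(G^{-1})_{12}\to-\frac{1+s}{2mL}.$$
Hence $\tau(G)\leq2mL\varepsilon^2/n$ for small $\varepsilon$, and
$$\frac{t(G)^2}{\tau(G)}\geq\frac{mL}{2n(1+3s)^2}.$$
The number $mL/(2n)$ equals $(n-4)/n$ in the first version and $(n-9)/2$ in the second. Choosing $s$ small finishes the proof.
\end{proof}

\section{Limits of effective methods}\label{sec:hard}

For one given profile with piecewise constant densities, the best margin is the solution of a linear program \cite{CA}. The margin guaranteed by its Gram matrix is much harder to compute.

\begin{Thm}\label{thm:hard}
From a $3$-CNF formula $\Phi$ one can construct in polynomial time a profile of $n$ players on $[0,1]$, with rational piecewise constant densities, whose Gram matrix $G$ is rational and nonsingular, satisfies $\tau(G)\leq4^{-n}$, and has the following properties:
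\begin{enumerate}
\item If $\Phi$ is satisfiable, then $t(G)=\tau(G)$.
\item If $\Phi$ is not satisfiable, then $t(G)\geq n^{-6}\sqrt{\tau(G)}$.
\end{enumerate}
\end{Thm}

The profile contains two players $u$ and $v$ with almost the same measure. If $\Phi$ is satisfiable, then $G^{(u)}$ is completely positive. If it is not, then the nearly vanishing combination of the $f_i$ has a large $L^1$ norm in every profile with Gram matrix $G$.

\subsection{How to encode a formula in second moments}

Let $x\in\{0,1\}^m$, with $m\geq1$, be the variables of $\Phi$. Add three variables $z\in\{0,1\}^3$ and write $\omega=(x,z)$. Let $\varphi=(\varphi_a)$ be the following list of $N$ affine functions of $\omega$:
\begin{itemize}
\item the constant $\varphi_0=1$;
\item the literals $x_i$, $1-x_i$, $z_j$ and $1-z_j$;
\item for each clause, the sum of its literals plus $2-|z|$.
\end{itemize}
They are all at most $5$, and
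\begin{equation}\label{eq:sat}
\varphi(\omega)\geq0\iff z\neq111\ \text{ or }\ x\text{ satisfies }\Phi.
\end{equation}

Let $U$ be a law on $\{0,1\}^m$ with unbiased and pairwise independent coordinates, which is uniform on at most $2m$ points. The classical construction takes the least $k$ with $2^k>m$, and evaluates $m$ distinct nonzero linear forms at a uniform point of $\mathbb{F}_2^k$. Put $\theta=1/(12m+1)$ and define a law $\pi$ on $\{0,1\}^3$ by
$$\pi(000)=\theta,\qquad\pi(111)=0,\qquad\pi(z)=2m\theta\ \text{ otherwise}.$$
The symbol $\EE$ denotes expectation under $U\otimes\pi$.

For $i\in\{0,1\}$, let $\rho_i(z)=(-1)^{z_2+z_3}$ if $z_1=i$, and $\rho_i(z)=0$ otherwise. We set
$$\ell(z)=2|z|-1,\qquad\zeta(z)=\ell(z)+\frac{\theta\rho_0(z)}{\pi(z)},$$
where $\zeta$ is defined for $z\neq111$. Then $0\leq\zeta\leq4$. The sum of an affine function against $\rho_0$ is zero, so
\begin{equation}\label{eq:orth}
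\EE[(\zeta-\ell)\psi]=0\quad\text{for every affine function $\psi$ of }\omega.
\end{equation}
We put $\sigma=\EE[(\zeta-\ell)^2]=\theta\big(1+\frac3{2m}\big)\in(0,1)$.

\begin{Lem}\label{lem:law}
If $\Phi$ is satisfiable, there is a law on $\{0,1\}^{m+3}$ which has the same moments of degree at most $2$ as $U\otimes\pi$, and on whose support $\varphi\geq0$ and $\ell\geq0$.
\end{Lem}

\begin{proof}
Let $x^*$ satisfy $\Phi$, and let $\mathbf 1_{x^*}$ be the unit mass at $x^*$. Translate $U$ modulo $2$ to a law $U'$ whose support contains $x^*$. This preserves the moments of degree at most $2$. Consider
$$U'\otimes(\pi-\theta\rho_0)+\theta\,\mathbf 1_{x^*}\otimes\rho_1.$$
A multilinear monomial of degree at most $2$ has the same integral against $U'\otimes\rho_0$ and against $\mathbf 1_{x^*}\otimes\rho_1$, namely $1$ for $z_2z_3$ and $0$ for the others. So this signed measure has the required moments, including total mass $1$.

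The first term is nonnegative and vanishes for $z\in\{000,111\}$. The second term is negative only at $(x^*,110)$ and $(x^*,101)$. There it equals $-\theta$, while the first term is at least $2m\theta/(2m)=\theta$. We thus have a probability law. On its support $z\neq000$, and $z=111$ occurs only with $x=x^*$. We conclude with \eqref{eq:sat}.
\end{proof}

\subsection{The Gram matrix}

There is one \emph{base player} $a$ for each function $\varphi_a$. Each base player forms a pentagon with four \emph{auxiliary players} of its own. With two more players $u$ and $v$, we have $n=5N+2\geq10m+37$. We regard $\varphi(\omega)$ as a vector of $\RR^n$ which is zero outside the base players, and we set
$$\varepsilon=2^{-n},\qquad c=\frac1{60N}.$$
Let $h\in\RR^n$ be equal to $2$ at the base players $z_1,z_2,z_3$, to $-1$ at the base player $0$, to $1$ at the auxiliary players, and to $0$ elsewhere. Then $h^T\varphi=\ell$, and $0\leq h_i+h_j\leq3$ on every pentagon edge $ij$. Consider the vectors
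$$b_\omega=\varphi(\omega)+\varepsilon\zeta(z)e_u,\qquad b_{ij}=e_i+e_j+\varepsilon(h_i+h_j)e_u,\qquad b_*=\beta e_u+e_v,$$
and the matrix
\begin{equation}\label{eq:G}
G=c\,\EE[b_\omega b_\omega^T]+\sum_{\text{pentagon edges }ij}\alpha_{ij}\frac{b_{ij}b_{ij}^T}{|b_{ij}|}+\frac{b_*b_*^T}{|b_*|}.
\end{equation}

We choose $\alpha_{ij}$ and $\beta$ so that $Ge=e$. Since $|b_\omega|\leq6N$, the row of a base player $a$ in the first term has a sum $r_a\in[0,1/2]$. Going around the pentagon from $a$, we give its edges the coefficients $\alpha,1-\alpha,\alpha,1-\alpha,\alpha$, where $\alpha=(1-r_a)/2$. They all lie in $[1/4,3/4]$. The row $u$ of the first two terms together has sum at most $16N\varepsilon\leq1/2$, and we let $\beta\in[1/2,1]$ be $1$ minus this sum.

All the vectors occurring in \eqref{eq:G} are nonnegative. There are polynomially many of them, and all the numbers are rationals of polynomial size. Lemma~\ref{lem:real} therefore gives the profile of the theorem in polynomial time.

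Next we invert $G$. Put
$$y=e_u-\beta e_v-\varepsilon h,\qquad\kappa=c\sigma\varepsilon^2\leq\varepsilon^2.$$
We have $\|y\|_\infty=1$, $y^Tb_{ij}=y^Tb_*=0$ and $y^Tb_\omega=\varepsilon(\zeta-\ell)$. By \eqref{eq:orth},
\begin{equation}\label{eq:Gy}
Gy=\kappa e_u.
\end{equation}
Let $H$ be obtained from $G$ by deleting the row and column $u$. On a pentagon, the form $\sum_{ij}(\xi_i+\xi_j)^2$ has smallest eigenvalue $2-2\cos(\pi/5)>1/3$. Moreover $\alpha_{ij}/|b_{ij}|\geq1/12$ and $1/|b_*|\geq1/2$. So all the eigenvalues of $H$ are at least $1/36$. From \eqref{eq:Gy} and $y_u=1$ it follows that $G$ is nonsingular, with
$$G^{-1}=\kappa^{-1}yy^T+H^{-1},$$
where $H^{-1}$ is completed by a zero row and a zero column.

In particular $(G^{-1})_{uu}=1/\kappa$ and $(G^{-1})_{uv}=-\beta/\kappa\leq-1/(2\kappa)$. An entry with an index outside $\{u,v\}$ is at least $-2\varepsilon/\kappa-36>-1/(2\kappa)$. So $(G^{-1})_{uv}$ is the smallest entry, and
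\begin{equation}\label{eq:tau}
\tau(G)=\frac1{1+n\beta/\kappa}\leq\varepsilon^2=4^{-n}.
\end{equation}

\subsection{The case of a satisfiable formula}

\begin{proof}[Proof of Theorem~\ref{thm:hard}\textup{(1)}]
The vector $b'_\omega=\varphi(\omega)+\varepsilon\ell(z)e_u$ is an affine function of $\omega$. By \eqref{eq:orth},
$$c\,\EE[b_\omega b_\omega^T]-\kappa E_{uu}=c\,\EE[b'_\omega b_\omega'^{\,T}].$$
The right-hand side does not change if we use the law of Lemma~\ref{lem:law}, on whose support $b'_\omega\geq0$. Hence $G^{(u)}=G-\kappa E_{uu}$ is completely positive. If $M_t$ is guaranteed, Lemma~\ref{lem:row} gives
$$0\leq(G^{-1}M_t)_{uv}=\frac{1-t}n-\frac{t\beta}\kappa,$$
that is, $t\leq\tau(G)$.
\end{proof}

\subsection{The case of an unsatisfiable formula}

\begin{Lem}\label{lem:unsat}
If $\Phi$ is not satisfiable, every profile with Gram matrix $G$ satisfies $\int|y^Tf|\,d\mu\geq c\theta\varepsilon$.
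\end{Lem}

\begin{proof}
We ignore null sets. Let $Y$ be the set where $f_i=0$ for all the auxiliary players $i$. Let $\bar f$ be the vector $f$ with its coordinates outside the base players replaced by $0$, and let $A=c\,\EE[\varphi\varphi^T]$. We first show that
\begin{equation}\label{eq:Y}
\int_Y\bar f\bar f^T\,d\mu=A.
\end{equation}

If $i$ is auxiliary and $a$ is the base player of another pentagon, then $G_{ia}=0$. So, outside $Y$, at most one coordinate of $\bar f$ is positive. For distinct base players this gives $\int_Yf_af_{a'}\,d\mu=G_{aa'}=A_{aa'}$.

For a base player $a$, let $R_a(\xi)=\sum_i\xi_i^2-2\sum_{ij}\xi_i\xi_j$, where the sums run over the vertices and the edges of its pentagon. Non-adjacent vertices of the pentagon have a zero entry in $G$, so the support of $f$ within the pentagon is contained in an edge. Hence $R_a(f)\geq0$. Also $R_a(f)=f_a^2$ on $Y$. Since $R_a$ vanishes at $b_*$ and at every $b_{ij}$, formula \eqref{eq:G} gives
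$$\int_Yf_a^2\,d\mu\leq\int_XR_a(f)\,d\mu=A_{aa}.$$

The left-hand side of \eqref{eq:Y} is therefore $A-W$, with $W$ nonnegative, diagonal and supported on the base players. If $\sum_a\xi_a\varphi_a=0$ is a linear relation, then
$$0\leq\int_Y(\xi^T\bar f)^2\,d\mu=-\sum_aW_{aa}\xi_a^2.$$
Every $\varphi_a$ occurs in some relation: two opposite literals have sum $\varphi_0$, and each clause function is a combination of $\varphi_0$ and literals. Thus $W=0$, which proves \eqref{eq:Y}. We also see that, on $Y$, the vector $\bar f$ satisfies all these relations.

The entry of $G$ for two opposite literals is zero. On $Y$, their two densities thus have product $0$ and sum $f_0$. It follows that, at each point of $Y$, we have $\bar f=f_0\,\varphi(\omega)$ for some $\omega=(x,z)\in\{0,1\}^{m+3}$. Where $f_0>0$, this $\omega$ is unique and $\varphi(\omega)\geq0$, so $z\neq111$ by \eqref{eq:sat}.

Let $Z$ be the part of $Y$ where $f_0>0$ and $z=000$. The polynomial $q=(|z|-1)(|z|-2)/2$ is the indicator function of $\{000,111\}$. It is a quadratic form in $\varphi$, and on $Y$ the same form in $\bar f$ equals $f_0^2q$. By \eqref{eq:Y},
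$$\int_Zf_0^2\,d\mu=\int_Yf_0^2\,q\,d\mu=c\,\EE[q]=c\theta.$$
On $Z$ we have $h^Tf=-f_0$, and $f_v=0$ because $G_{0v}=0$. So $y^Tf=f_u+\varepsilon f_0\geq\varepsilon f_0^2$ on $Z$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}\textup{(2)}]
Take any profile with Gram matrix $G$. Let $\xi\in\RR^n$ and $\Lambda=\int|\xi^Tf|\,d\mu$. Write $\xi=\xi_uy+\xi'$, so that $\xi'_u=0$.

Since $f\in\Delta$, we have $\|G\xi\|_1\leq\Lambda$. By \eqref{eq:Gy}, the coordinates of $G\xi$ other than $u$ form the vector $H\xi'$. Hence $\|\xi'\|_2\leq36\Lambda$, and
$$\int|\xi'^Tf|\,d\mu\leq\|\xi'\|_1\leq36\sqrt n\,\Lambda.$$
Lemma~\ref{lem:unsat} and the triangle inequality give $|\xi_u|\,c\theta\varepsilon\leq37\sqrt n\,\Lambda$. Therefore
$$\|\xi\|_\infty\leq|\xi_u|+36\Lambda\leq\frac{73\sqrt n}{c\theta\varepsilon}\,\Lambda.$$
We have $c\geq1/(12n)$, $\theta\geq1/(2n)$ and $n\geq47$. By Lemma~\ref{lem:L1} and \eqref{eq:tau},
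\[
t(G)\geq\frac{c\theta\varepsilon}{146\,n^{3/2}}\geq\frac{\varepsilon}{3504\,n^{7/2}}\geq n^{-6}\sqrt{\tau(G)}.\qedhere
\]
\end{proof}

\begin{Cor}
Suppose that $\mathrm P\neq\mathrm{NP}$. Let $F$ be a rational-valued function, computable in polynomial time, such that $F(G)\leq t(G)$ for every rational nonsingular Gram matrix. Then there are such matrices, of arbitrarily large order $n$, with
$$F(G)\leq\tau(G)\leq4^{-n}\qquad\text{and}\qquad t(G)\geq n^{-6}\sqrt{\tau(G)}.$$
\end{Cor}

\begin{proof}
Otherwise, for all sufficiently large formulas $\Phi$, the matrix of Theorem~\ref{thm:hard} would satisfy $F(G)>\tau(G)$ exactly when $\Phi$ is not satisfiable. This inequality can be tested in polynomial time.
\end{proof}

\section*{Conclusion}

For linearly independent measures, the super envy-free margin guaranteed by a Gram matrix satisfies
$$\tau(G)\leq t(G)\leq\sqrt{n\,\tau(G)/2}.$$
The left inequality is always an equality if and only if $n\leq4$. The right one is asymptotically sharp. For a growing number of players, it is NP-hard to decide whether $t(G)$ is at the left end or within a polynomial factor of the right end.

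Our hard instances have an exponentially small eigenvalue, and this leaves a question open:

\emph{Can $t(G)$ be approximated within a constant factor in polynomial time when the smallest eigenvalue of $G$ is bounded below by a positive constant?}

\end{document}
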